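# The Cost of a Soft Backward Pass: Exponential Query Lower Bounds for Maxsoft Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Maxsoft pooling trains a Multiple Instance Learning (MIL) model by evaluating the loss at the largest of $N$ patch scores and back-propagating through log-sum-exp (LSE) at inverse temperature $\beta$. It was introduced to stabilize training. We determine how much stability can be guaranteed. For cross-entropy with unit weight decay on the unit ball, we count the forward–backward passes that any optimizer needs, in the worst case, to make the Maxsoft update smaller than $\varepsilon$. There is a threshold at $\varepsilon\asymp\min\{1,(\log N)/\beta\}$. Above it, $O((1+\beta)/\varepsilon^2)$ passes suffice. Below it, smooth heads with $D$ parameters require $e^{\Omega(D)}$ passes, even with two slides and exact arithmetic. For linear heads on bounded features, with $\varepsilon$ and the numerical precision fixed and small, the optimal count is $e^{\Theta(\beta)}$ for all large $\beta$ up to order $(\log N)/\varepsilon$. At $\beta=\log N$ this is $N^{\Theta(1)}$, whereas a model that uses LSE in both passes becomes stationary after $O(\log N)$ passes.

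## 1 Introduction

A Whole Slide Image (WSI) is usually classified by cutting it into thousands of patches, scoring each patch, and pooling the scores. Max pooling matches the clinical rule that one malignant patch makes a slide positive, but it sends the entire gradient through a single patch. LSE pooling,

$$\mathsf{LSE}_\beta(q_1,\dots,q_N)=\frac1\beta\log\Big(\frac1N\sum_{i=1}^N e^{\beta q_i}\Big),$$

spreads the gradient and loses sensitivity.

Jafarinia et al. [1] place the transition between these behaviors at $\beta\asymp\log N$. Their **Maxsoft** pooling aims to combine the advantages of both sides, using the maximum in the forward pass and the gradient of LSE in the backward pass. They report strong accuracy and less variation across runs than with max pooling. Their theorems concern LSE pooling, so a convergence guarantee for Maxsoft itself is the natural next step.

We determine how strong that guarantee can be. The Maxsoft update need not be the gradient of any objective, so we ask only for a parameter at which *the update itself* is small. Such a parameter always exists in our setting, and one pass verifies it. The cost of finding it is governed by

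$$\delta=\min\Big\{1,\frac{\log N}{\beta}\Big\},$$

which bounds the gap between the forward value and the LSE value. Accuracy of order $\delta$ is cheap. Improving it by a sufficiently large constant factor is exponentially expensive for every optimizer.

Our contributions are:

- **A threshold at $\varepsilon\asymp\delta$.** Below it, smooth heads can require exponentially many passes in the dimension, for every $N\ge2$ and $\beta>0$, on a training set of two slides.
- **Matching bounds for linear heads.** At fixed small accuracy and fixed finite precision, the worst-case cost below the threshold is $e^{\Theta(\beta)}$. The lower bound uses eleven slides.
- **A hard fixed-point problem with one scalar of feedback.** Finding a near-zero remains exponentially hard, at constant Euclidean accuracy, for a gradient field plus a single term $w\nabla U$ with $w$ and $U$ bounded and smooth.

## 2 Related Work

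### 2.1 MIL Pooling and Straight-Through Estimators

The analyses of pooling in [1, 2] are statistical. Maxsoft belongs to the family of straight-through estimators [3, 4]. For quantized two-layer networks with Gaussian inputs, Yin et al. [5] prove convergence for some surrogate derivatives and instability for others. Le and Ngo [6] give a small example in which a straight-through update points the wrong way. These results concern particular updates. Our lower bounds hold however the computed quantities are used.

### 2.2 Hardness of Non-Gradient Dynamics

The closest techniques are those of Hirsch, Papadimitriou and Vavasis [7], who hide a Brouwer fixed point at the end of a long tube, and Rubinstein [8], who adapts the tube to constant Euclidean accuracy. Exponential query bounds were recently obtained for min-max optimization [9] and for performative prediction [10]. The reduction in [10] lets the data distribution encode an arbitrary vector field.

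Maxsoft is much more restricted. Each slide contributes one gradient multiplied by one scalar. With a bounded number of slides, the antisymmetric part of the Jacobian therefore has bounded rank. The constructions above impose no such constraint. Proposition 5 obtains exponential hardness with rank two.

For nonconvex performative prediction, Li and Wai [11] reach stationarity up to a bias proportional to the distribution shift. Our easy regime has the same form. Remark 6 shows that their bias cannot be removed efficiently even when the data take only two values.

### 2.3 Techniques

Besides the tube of [7, 8], we use hidden random directions as in [12], a rapid oscillation in the spirit of Nash's corrugations [13], the approximation of convex functions by LSE [14], and the worst-case analysis of the Widrow–Hoff rule [15].

## 3 Background: Maxsoft Formulation

There are $n$ slides with labels $y_j\in\{0,1\}$, each with $N\ge2$ patches, and $0<\beta<\infty$. Parameters lie in the Euclidean unit ball $\mathbb B\subset\mathbb R^D$. Patch $i$ of slide $j$ has score $q_{ji}(\theta)$.

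The head is **smooth** if, on $\mathbb B$, every score lies in $[\frac14,\frac34]$ and has a 2-Lipschitz gradient of norm at most $\frac14$. It is **linear** if $q_{ji}(\theta)=\sigma(\langle x_{ji},\theta\rangle)$, where $\sigma$ is the sigmoid and $\|x_{ji}\|\le1$. Linear heads are smooth.

Put $p_j=\max_i q_{ji}$ and $S_j=\mathsf{LSE}_\beta(q_{j1},\dots,q_{jN})$, so that $0\le p_j-S_j\le\delta$. Let $\ell_1(p)=-\log p$ and $\ell_0(p)=-\log(1-p)$. The full-batch update of [1], with unit weight decay, is

$$G(\theta)=\theta+\frac1n\sum_{j=1}^n \ell_{y_j}'\big(p_j(\theta)\big)\,\nabla S_j(\theta).\tag{1}$$

We call $\theta\in\mathbb B$ **$\varepsilon$-stationary** if $\|G(\theta)\|\le\varepsilon$, where $0<\varepsilon<1$. On $[\frac14,\frac34]$ we have $|\ell_y'|\le4$ and $|\ell_y''|\le16$. Hence $\theta\mapsto\theta-G(\theta)$ maps $\mathbb B$ into itself, and $G$ has a zero by Brouwer's theorem.

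A **pass** at $\theta\in\mathbb B$ returns $p_j$, $\beta S_j$ and $\nabla S_j$ for every slide. It has **precision $\tau$** if each of these may carry an arbitrary error of norm at most $\tau$. An **optimizer** is any randomized algorithm that knows $n,N,D,\beta$ and the labels, and otherwise accesses the data only through passes. Its computation is unrestricted.

## 4 Our Results

### 4.1 Theoretical Analysis

We summarize the results here. Appendix A contains the formal statements and proofs. The letters $c$ and $C$ denote positive absolute constants.

**Theorem 1 ((Informal) Effect of $\beta$ on Attainable Accuracy).** *Consider smooth heads and exact passes. If $\varepsilon\ge100\delta$, the Maxsoft iteration finds an $\varepsilon$-stationary point in $O((1+\beta)/\varepsilon^2)$ passes. If $\varepsilon\le c\delta$, every optimizer needs $e^{\Omega(D)}$ passes on some instance with two slides.*

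The formal versions are Theorems 4 and 7. The hard head in Theorem 1 is specially designed. The next result moves the difficulty into the data.

**Theorem 2 ((Informal) Lower Bound for Linear Heads).** *Let $L=\min\{\beta,\log N\}$ be large and let $\varepsilon\le c\delta$. At precision $e^{-cL}$, every optimizer needs $e^{\Omega(L)}$ passes on some dataset with eleven slides and a linear head.*

**Theorem 3 ((Informal) Upper Bound for Linear Heads).** *For a linear head and precision $c\varepsilon$, some optimizer needs only $e^{O((1+\beta)/\varepsilon^2)}$ passes, for all $n$, $N$ and $D$.*

The formal versions are Theorems 8 and 9. Fix a small $\varepsilon$ and a precision $0<\tau\le\varepsilon/4000$. Since $L=\beta\delta$, we obtain the following worst-case counts for linear heads and large $\beta$. The constants depend on $\varepsilon$ and $\tau$.

| Forward / backward | Range of $\beta$ | Passes until the update is at most $\varepsilon$ |
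|---|---|---|
| max / LSE | $\beta\le c(\log N)/\varepsilon$ | $e^{\Theta(\beta)}$ |
| max / LSE | $\beta\ge100(\log N)/\varepsilon$ | $O(\beta)$ |
| LSE / LSE | any | $O(\beta)$ |

### 4.2 The Hard Slides

Gradient descent cannot follow a very long path with steep slope, because the objective is bounded. A field $\nabla P+w\nabla U$ escapes this limit. The bounded potentials $P$ and $U$ oscillate along the path, and $w$ changes sign in step with $U$, so that the combined force always points forward.

Maxsoft provides the coefficient $w$. A few high-scoring patches can set the forward value while receiving almost no softmax weight. Many slightly lower patches then set the backward direction. The two groups can be designed separately, provided their scores differ by at most a small multiple of $\delta$.

## 5 Conclusion and Discussion

Up to a constant factor, accuracy $\delta$ is the best that can be guaranteed efficiently for Maxsoft. For small $\varepsilon$ this requires $\beta$ of order $(\log N)/\varepsilon$, which is already in the max-like regime of [1]. The barrier disappears if the loss derivative is evaluated at the LSE value and the maximum is reserved for inference.

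These are worst-case results with very small constants. They do not predict failure on pathology benchmarks, and they concern stationarity rather than test accuracy. The lower bound for linear heads needs nonzero numerical error and uses identical slides with opposite labels. We leave open whether it holds in exact arithmetic or for data separable with a large margin.

## A Theoretical Analysis

Write $\|f\|_*$ for the largest of $\sup|f|$, $\sup\|\nabla f\|$ and the Lipschitz constant of $\nabla f$. Write $B_r$ for the ball of radius $r$ about the origin. Constants in $O(\cdot)$ are absolute.

### A.1 Convergence Above the Threshold

**Theorem 4.** *For a smooth head with $\delta,\tau\le\varepsilon/100$, the Maxsoft iteration with step $1/(10+\beta)$ finds an $\varepsilon$-stationary point within $1+32(10+\beta)/\varepsilon^2$ passes. If $p_j$ is replaced by $S_j$ in (1), the same bound holds for exact passes and every $\varepsilon$.*

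*Proof.* Let $\mathcal L(\theta)=\frac12\|\theta\|^2+\frac1n\sum_j\ell_{y_j}(S_j)$, which lies in $[0,2]$. The derivative of $\nabla S_j$ is a softmax average of the patch Hessians plus $\beta$ times the softmax covariance of the patch gradients. Thus $\nabla S_j$ is $(2+\beta/16)$-Lipschitz, and $\nabla\mathcal L$ is $\Lambda$-Lipschitz with $\Lambda=10+\beta$. Also $\|G-\nabla\mathcal L\|\le4\delta$.

Project the observed $p_j$ onto $[\frac14,\frac34]$ and the observed gradients onto $B_{1/4}$, and compute $\widetilde G$ from them by (1). Then $\|\widetilde G-G\|\le8\tau$, and the step $\theta-\widetilde G/\Lambda$ stays in $\mathbb B$.

Stop when $\|\widetilde G\|\le\varepsilon/2$, which implies $\|G\|\le\varepsilon$. Before stopping, $\|\widetilde G-\nabla\mathcal L\|\le\|\widetilde G\|/4$. Each step therefore decreases $\mathcal L$ by at least $\|\widetilde G\|^2/(4\Lambda)\ge\varepsilon^2/(16\Lambda)$. For the last statement, the update equals $\nabla\mathcal L$. ∎

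### A.2 A Hard Field with Scalar Feedback

**Proposition 5.** *There are absolute constants $c_0\in(0,1)$, $C_0$ and $d_0$ with the following property. For every $d\ge d_0$ there is a random triple $H=(P,U,w)$ of functions on $\mathbb R^d$, each supported in $B_1$ and with $\|\cdot\|_*\le C_0$. Put*

$$V(\xi)=\xi+\nabla P(\xi)+w(\xi)\nabla U(\xi).$$

*Suppose an algorithm makes at most $e^{c_0d}$ adaptive queries, and a query $\xi$ reveals $H$ on $\xi+B_{c_0}$. Then it queries a point with $\|V(\xi)\|\le c_0$ with probability at most $1/4$.*

*Proof.* We work at a large constant scale $R$ and rescale at the end.

**Step 1: the curve.** Let $T=\lceil e^{d/10^5}\rceil$. Fix a unit vector $v_0$, and draw $v_4,\dots,v_T$ independently and uniformly from the unit sphere of $v_0^\perp$. We use the spherical cap bound

$$\Pr\big(\langle\xi,v_k\rangle>u\|\xi\|\big)\le e^{-(d-1)u^2/2}\qquad(\xi\text{ fixed},\ u>0).\tag{2}$$

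It shows that the event $\mathcal E$ that $|\langle v_k,v_l\rangle|\le0.01$ for all $k\ne l$ has probability $1-o(1)$. Off $\mathcal E$, set $H=0$. From now on assume $\mathcal E$.

Let $b$ be the centered cubic B-spline. It is nonnegative and $C^2$, has Lipschitz second derivative, vanishes outside $(-2,2)$, and exceeds $0.47$ on $[-\frac12,\frac12]$. It satisfies $\sum_kb(t-k)=1$ and $\sum_kk\,b(t-k)=t$, and a spline series with nondecreasing coefficients is nondecreasing. Define

$$\Gamma(t)=\sum_{k\le T}b(t-k)\big(\min\{k,3\}\,v_0+\mathbf 1_{k\ge4}\,v_k\big),\qquad t\le T-1.$$

Then $\Gamma(t)=tv_0$ for $t\le2$, the function $\langle\Gamma(t),v_0\rangle$ is nondecreasing, and $\|\Gamma(t)\|\le4$ for $t\ge-4$. We claim that

$$\|\Gamma(t')-\Gamma(t)\|\ge c\min\{1,t'-t\}\qquad(t<t').\tag{3}$$

Write the difference as $\alpha_0v_0+\sum_{k\ge4}\alpha_kv_k$. At most eight of the terms with $k\ge4$ are nonzero, so on $\mathcal E$ its norm is at least $\|\alpha\|/2$.

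- Suppose $t'-t\le5$. We have $t'-t=\alpha_0+\sum_{k\ge4}(k-3)\alpha_k$. If $t\le5$, the relevant multipliers $k-3$ are bounded. If $t>5$, then $\sum_{k\ge4}\alpha_k=0$, so we may replace them by the bounded numbers $k-t$. Either way $t'-t\le C\|\alpha\|$.
- Suppose $t'-t>5$. If $t'>3.5$, the integer $k$ nearest to $t'$ has $\alpha_k\ge0.47$. Otherwise $t<-1.5$ and $\alpha_0\ge1$.

This proves (3). Set $\gamma(s)=R\,\Gamma(s/R)$. Then $c\le\|\gamma'\|\le C$, $\|\gamma''\|\le C/R$, and $\gamma''$ is $C$-Lipschitz.

**Step 2: coordinates on a tube.** Let

$$\Omega=\{\gamma(s)+\nu:\ s<R(T-2),\ \nu\perp\gamma'(s),\ \|\nu\|<5\}.$$

For large $R$, every $\xi\in\Omega$ has a unique such representation. Indeed, (3) forces two candidate values of $s$ to lie within $O(1)$ of each other. Between them, $s\mapsto\langle\xi-\gamma(s),\gamma'(s)\rangle$ has derivative $-\|\gamma'\|^2+O(1/R)<0$, so it cannot vanish twice. Fix such an absolute constant $R\ge100$.

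By the implicit function theorem, $\Omega$ is open and, with $r=\|\nu\|$,

$$\nabla s=\frac{\gamma'(s)}{\|\gamma'(s)\|^2-\langle\nu,\gamma''(s)\rangle},\qquad \nabla(r^2)=2\nu .$$

These two gradients are orthogonal, and $\nabla s$ is a positive multiple of $\gamma'$ with $\|\nabla s\|\ge c$. Both are bounded and locally Lipschitz with absolute constants.

Consider a smooth function of $(s,r^2)$ that is supported in $\{-3R\le s\le R(T-\frac52),\ r\le\frac92\}$ and whose derivatives up to order two are $O(1)$. By the preceding bounds, it extends by zero to a function on $\mathbb R^d$ with $\|\cdot\|_*=O(1)$, supported in $B_{5R}$.

**Step 3: a field whose near-zeros lie at the far end.** Choose smooth functions with $O(1)$ derivatives as follows.

- $\chi_1(s)\in[0,1]$ equals $1$ on $[0,R(T-4)]$ and vanishes outside $(-R,R(T-3))$.
- $\chi_2(s)\in[0,1]$ equals $1$ on $[-R,R(T-4)]$ and vanishes outside $(-2R,R(T-3))$.
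- $W(r)$ is nondecreasing, constant near $0$, zero on $[3,\infty)$, and has $W'\ge1$ on $[1,2]$.
- $\kappa(r)$ equals $-1$ on $[0,1]$ and $1$ on $[2,3]$, is nonnegative on $[3,4]$, and vanishes on $[4,\infty)$.

With $A_1=5R+1$ and a large constant $A_2$, put

$$\phi=A_2\,\chi_2(s)\kappa(r),\qquad V_0(\xi)=\xi+A_1\nabla\big(\chi_1(s)W(r)\big)+\phi\,\nabla s .$$

We claim that $\|V_0(\xi)\|\ge1$ unless $\xi\in\Omega$ and $s\ge R(T-4)$.

If $\xi\notin\Omega$, then $V_0=\xi$ and $\|\xi\|\ge5$. If $s\le-R$, then $V_0=(s+\phi)v_0+\nu$. In that case either $r\ge1$, or $\phi\le0$ and $s+\phi\le-R$.

Now let $-R<s<R(T-4)$, so that $\|\xi\|\le5R$.

- If $r\le1$ or $2\le r\le3$, then $|\phi|=A_2$. For large $A_2$, the component of $V_0$ along $\gamma'$ has magnitude at least $1$.
- If $1<r<2$, consider the component along $\nu$. For $s\ge0$ it is at least $A_1-5R=1$. For $s<0$ it equals $r+A_1\chi_1W'\ge1$.
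- If $r>3$, then $V_0$ is $\xi$ plus a nonnegative multiple of $\gamma'$. For $s\le2R$, its component along $\nu$ is $r$. For $s>2R$, its component along $v_0$ is at least $2R-5$, because $\langle\gamma,v_0\rangle$ is nondecreasing.

This proves the claim.

**Step 4: bounded potentials.** The coordinate $s$ has exponentially large range, so it cannot serve as $U$. Let $\chi_3$ be a cutoff of the kind described in Step 2 that equals $1$ on the support of $\phi$. For a constant $M\ge\sup\|\nabla\phi\|$, define

$$P=A_1\chi_1W-\frac{\phi\sin(2Ms)}{2M},\qquad U=\frac{\phi\sin(Ms)}M,\qquad w=2\chi_3\cos(Ms).$$

Since $2\cos^2u-\cos2u=1$,

$$V=\xi+\nabla P+w\nabla U=V_0+\frac{\sin(2Ms)}{2M}\nabla\phi .$$

Hence $\|V\|\ge\frac12$ except at points of $\Omega$ with $s\ge R(T-4)$.

**Step 5: the far end is hidden.** Say that $\xi$ *hits* $v_k$ if $\langle\xi,v_k\rangle>\|\xi\|/20$. Suppose $\xi$ is within distance $1$ of a point of $\Omega$ with $s/R\ge4$, and let $k$ be the integer nearest to $s/R$. Then $\langle\xi,v_k\rangle\ge0.46R-6$ and $\|\xi\|\le5R$, so $\xi$ hits $v_k$.

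Consequently, if the $i$-th query hits no $v_k$ with $k>4i$, its unit neighborhood meets $\Omega$ only where $s/R<4i+1$. The restriction of $H$ to that neighborhood is then a fixed function of the query and of $v_4,\dots,v_{4i+2}$.

Simulate the algorithm by always answering with these functions, extended arbitrarily where they are undefined. The $i$-th simulated query is independent of every $v_k$ with $k>4i$. By (2), with probability at least $1-T^2e^{-(d-1)/800}=1-o(1)$, none of the first $T/8$ simulated queries hits such a vector.

On this event and $\mathcal E$, induction shows that the simulated and true queries coincide. None of them has $s\ge R(T-4)$, so all satisfy $\|V\|\ge\frac12$.

Finally, replace $H$ by $\big((5R)^{-2}P(5R\xi),\,(5R)^{-2}U(5R\xi),\,w(5R\xi)\big)$. This replaces $V$ by $V(5R\xi)/(5R)$, and the proposition follows for small $c_0$ and large $d_0$. ∎

**Remark 6.** For $0<\eta\le1/C_0$, draw one of the two losses $\eta(\frac12\|\xi\|^2+P)\pm U$ with probabilities $(1\pm\eta w(\xi))/2$. This distribution is $O(\eta)$-Lipschitz in total variation, and the expected gradient is $\eta V$. Li and Wai [11] attain gradient norm $O(\eta)$ with exact gradients. By Proposition 5, attaining $c_0\eta$ requires $e^{\Omega(d)}$ local queries.

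Both reductions below must cancel most of the weight decay. Let $h$ be the Huber function, with $h(0)=0$ and $\nabla h(\xi)=\xi/\max\{1,\|\xi\|\}$. For $0<\eta<1$, define

$$V_\eta=\xi-(1-\eta)\nabla h+\eta(\nabla P+w\nabla U)=\eta V+(1-\eta)(\xi-\nabla h).$$

The last term vanishes on $B_1$. Outside $B_1$ it is a nonnegative multiple of $V=\xi$. Therefore

$$\|V_\eta\|\ge\eta\|V\|\quad\text{everywhere.}\tag{4}$$

### A.3 Lower Bound for Smooth Heads

**Theorem 7.** *Let $N\ge2$, $\beta>0$, $D\ge C$ and $\varepsilon\le c\delta$. For every optimizer making at most $e^{cD}$ exact passes, there is a smooth instance with two slides on which it outputs an $\varepsilon$-stationary point with probability at most $1/4$. This remains true if each pass reveals the germ of every patch score at the queried point.*

*Proof.* Take $H$ from Proposition 5 with $d=D$. Fix a small constant $\rho$, and then put $\eta=c_1\delta$ for a much smaller constant $c_1$. Write $\xi=\theta/\rho$.

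**The negative slide.** Give every patch the score $1-\frac12e^{-2\rho^2F(\xi)}$, where

$$F=-(1-\eta)h+\eta P+(\rho-\eta C_0)U .$$

As a function of $\theta\in\mathbb B$, this score is $\frac12+O(\rho)$. Its gradient is $O(\rho)$ and is $(1+O(\rho))$-Lipschitz, so the score is admissible. The slide contributes $\rho\nabla F(\xi)$ to (1).

**The positive slide.** We will arrange that its LSE value and its maximum are

$$S=\tfrac12e^{2\rho^3U(\xi)},\qquad p=\frac S{1-g},\qquad\text{where } g=\frac{\eta\,(w(\xi)+C_0)}\rho\ge0 .$$

As functions of $\theta$, these satisfy $\|S-\frac12\|_*=O(\rho)$ and $\|p-S\|_*=O(\eta/\rho^3)$.

Give one patch the score $p$ and the other $N-1$ patches the score $p-t$, with $t\ge0$. The maximum then exceeds the LSE value by

$$\psi(t)=-\frac1\beta\log\frac{1+(N-1)e^{-\beta t}}N .$$

For $0\le t\le\delta/2$ we have $(N-1)e^{-\beta t}\ge\sqrt N/2$. Hence

$$\psi(0)=0,\qquad \psi'\ge\tfrac13,\qquad |\psi''|=\beta\psi'(1-\psi')\le\frac{2\beta}{\sqrt N}\le\frac2\delta .$$

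For small $c_1$, the function $t(\theta)=\psi^{-1}(p-S)$ is therefore well defined, and

$$\|t\|_*=O\big(\eta/\rho^3+\eta^2/(\rho^6\delta)\big)=O(c_1/\rho^6).$$

So both scores are admissible. The slide contributes $-(1-g)\rho^2\nabla U(\xi)$ to (1).

Adding the two contributions to $\theta=\rho\xi$ gives $G(\theta)=\rho V_\eta(\xi)$ exactly. By (4), if $\varepsilon\le c_0\rho\eta$, every $\varepsilon$-stationary point has $\|V(\xi)\|\le c_0$. One query to $H$ simulates a pass, and we count the output as one more query. Proposition 5 bounds the success probability averaged over $H$, so the bound holds for some $H$. ∎

### A.4 Lower Bound for Linear Heads

**Theorem 8.** *Let $L=\min\{\beta,\log N\}\ge C$, $\varepsilon\le c\delta$ and $\tau\ge e^{-cL}$. For every optimizer making at most $e^{cL}$ passes, there are a linear instance with eleven slides and $D\le L+1$, and answers of precision $\tau$, on which it outputs an $\varepsilon$-stationary point with probability at most $1/4$.*

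*Proof.* We choose small constants in the order $\eta,a,c_1,c_2$, and then take $L$ large. Put

$$\mu=c_1\delta,\qquad\lambda=\beta\mu=c_1L,\qquad d=\lfloor c_2L\rfloor,\qquad D=d+1 .$$

Take $H$ from Proposition 5 in dimension $d$.

**Step 1: convex pairs.** Let $Q=\frac12(C_0+1)\|\xi\|^2$, so that $w+Q$ and $U+Q$ are 1-strongly convex. Let $\Psi$ be $P-(w+U)Q-\frac32Q^2$ multiplied by a fixed radial cutoff that equals $1$ on $B_6$ and vanishes outside $B_7$. Choose an absolute constant $K$ for which $\Psi+KQ$ is 1-strongly convex. On $B_6$, the product rule gives

$$\nabla P+w\nabla U=(w+Q)\nabla(U+Q)+Q\,\nabla(w+Q)+(U+Q-K)\nabla Q+1\cdot\nabla(\Psi+KQ).$$

Each of the four terms has the form $m\nabla f$. Multiply each $m$ and each $f$ by $\sqrt{22\eta}$. Take $\eta$ so small that, on $B_{4000}$, these eight functions have magnitude at most $\frac12$ and gradients of norm at most $1/8000$.

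Add the fifth pair $m=-176(1-\eta)$, $f=h/8$. Finally, subtract $200$ from every $f$. The resulting pairs satisfy

$$V_\eta=\xi+\frac1{22}\sum_{l=1}^5m_l\nabla f_l\quad\text{and}\quad f_l\le m_l\qquad\text{on }B_6.\tag{5}$$

All ten functions are convex on $\mathbb R^d$ with $O(1)$-Lipschitz gradients. Those that depend on $H$ do so pointwise and are $\sqrt{22\eta}$-strongly convex.

**Step 2: the slides.** Write $\theta=(z,\mu\xi)\in\mathbb R\times\mathbb R^d$. The first slide is positive, and all its patches equal $(1,0)$. Let $z_*>0$ solve $z=\sigma(-z)/11$, and put $t=z/z_*$.

We encode an affine function $\langle g,\xi\rangle+b$ by the patch $(\mu b/z_*,\,g)$. Its logit is $\mu$ times its **level** $\langle g,\xi\rangle+tb$.

Let $\mathcal N$ be an $a$-net of $B_{4000}$. For small $c_2$,

$$|\mathcal N|\le(1+8000/a)^d\le e^{a\lambda/10^4}.$$

For each $l$, form a slide with three kinds of patches.

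- **Light:** for each $\zeta\in\mathcal N$, one copy of the tangent to $m_l$ at $\zeta$.
- **Heavy:** for each $\zeta\in\mathcal N$, $\lceil Ne^{-\lambda}\rceil$ copies of the tangent to $f_l$ at $\zeta$.
- **Background:** the remaining patches, divided as evenly as possible among the functions $\langle\zeta/8000,\xi\rangle-220$ with $\zeta\in\mathcal N$.

Include this slide twice, once with each label.

Take $c_1\le1/100$, so that $N\ge e^{100\lambda}$. There are at most $3|\mathcal N|Ne^{-\lambda}$ light and heavy patches, and each background function appears at least $N/(4|\mathcal N|)$ times. Light and heavy patches have $\|g\|\le\frac18$ and $|b|\le201$. All features have norm at most $1$ for small $c_1$.

We use two facts. First, since $1/(1-\sigma(u))-1/\sigma(u)=2\sinh u$, pair $l$ contributes

$$\tfrac2{11}\sinh(\mu u_l)\,\nabla S_l\tag{6}$$

to $G$, where $u_l$ is its largest level. Second, $\frac16\le\sigma'\le\frac14$ on $[-1,1]$. So if two levels differ by $\Delta\ge0$, the ratio of their softmax weights lies between $e^{\lambda\Delta/6}$ and $e^{\lambda\Delta/4}$.

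**Step 3: stationary points are near-zeros of $V$.** Suppose $\|G(\theta)\|\le c_0\eta\mu/2$. The first coordinate of $G$ is $z-\sigma(-z)/11+O(\mu)$, and $z-\sigma(-z)/11$ has slope at least $1$. Thus $t=1+O(\mu)$, and every level is within $O(\mu)$ of the encoded affine function. Let $G'$ denote the last $d$ coordinates of $G$.

Suppose first that $\|\xi\|>6$. Then $|u_l|\le\|\xi\|/2$ for $l\le4$, and $|u_5|\le177+\|\xi\|/2$. All slopes $g$ have norm at most $\frac12$, and $|\sinh u|\le1.18|u|$ on $[-1,1]$. By (6),

$$\frac{\|G'\|}\mu\ge\|\xi\|-\frac{177+\frac52\|\xi\|}{37}>\frac12,$$

a contradiction.

Hence $\|\xi\|\le6$. Tangents lie below a convex function, and the tangent at the nearest net point falls short by $O(a^2)$. By (5), and because background levels are below $-216$,

$$u_l=m_l(\xi)+O(a^2+\mu).$$

Call a heavy patch *good* if its tangent falls short of $f_l(\xi)$ by at most $a$. A convex $f$ with $\Lambda$-Lipschitz gradient satisfies [16, Theorem 2.1.5]

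$$\|\nabla f(\xi)-\nabla f(\zeta)\|^2\le2\Lambda\big(f(\xi)-f(\zeta)-\langle\nabla f(\zeta),\xi-\zeta\rangle\big).$$

So good patches have slope $\nabla f_l(\xi)+O(\sqrt a)$.

Compare every other patch with the heavy copies at the nearest net point, whose level is at least $-201$.

- Heavy patches that are not good are lower by at least $a/2$. Their total weight is at most $|\mathcal N|e^{-a\lambda/12}$.
- Light patches are higher by at most $204$. Their total weight is at most $|\mathcal N|e^{52\lambda}/N$.
- Background patches are lower by at least $12$. Their total weight is at most $e^{\lambda}e^{-2\lambda}$.

For large $L$ these weights sum to at most $a$. All logits are $O(\mu)$, so the last $d$ coordinates of $\nabla S_l$ equal $\frac14\nabla f_l(\xi)+O(\sqrt a+\mu)$. Equations (5) and (6) now give

$$G'/\mu=V_\eta(\xi)+O(\sqrt a+\mu).$$

For small $a$ and $c_1$, the error is at most $c_0\eta/2$. By (4), $\|V(\xi)\|\le c_0$.

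**Step 4: one query simulates any pass.** Now let $\theta\in\mathbb B$ be arbitrary.

- If $\|\xi\|<4000t$, query $H$ at $\xi/t$. Delete the patches that depend on $H$ and have $\|\zeta-\xi/t\|>c_0/2$.
- Otherwise, delete all patches that depend on $H$.

Answer the pass using the remaining patches, all of which are known, and keep the normalization $1/N$. We show that the maximum is unchanged and that the deleted weight is tiny.

The best background level is at least $\|\xi\|/4-220t$. It exceeds every light or heavy level by at least

$$\|\xi\|/8-220t-201|t|.\tag{7}$$

This quantity is nonnegative when $\|\xi\|\ge4000t$, which includes all $t\le0$. In that case the maximum is unchanged.

If $\|\xi\|<4000t$, strong convexity shows that each deleted tangent falls short at $\xi/t$ by at least $\sqrt{22\eta}\,c_0^2/8$. The tangent to the same function at the nearest net point is retained, has the same multiplicity, and falls short by $O(a^2)$. For small $a$, its level is higher by at least $at$. Again the maximum is unchanged.

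If in addition $t\ge1/500$, this comparison bounds the deleted weight by $2|\mathcal N|e^{-a\lambda/3000}$. In every other case, (7) is at least $-1$. Comparison with the best background patches then bounds the deleted weight by $12|\mathcal N|^2e^{-3\lambda/4}$.

Deleting softmax weight $\omega\le\frac12$ changes each of $\beta S_l$ and $\nabla S_l$ by at most $2\omega$. The answers therefore have precision $e^{-cL}$.

By Step 3, a successful optimizer yields a point with $\|V\|\le c_0$, using at most one query per pass and one for its output. Proposition 5 completes the proof. ∎

### A.5 Upper Bound for Linear Heads

**Theorem 9.** *For a linear head and $\tau\le\varepsilon/4000$, a deterministic optimizer finds an $\varepsilon$-stationary point within $\exp\big(C(1+\beta)/\varepsilon^2\big)$ passes.*

*Proof.* Put $\alpha=\varepsilon/100$. The optimizer learns a model of $G$ and always queries a zero of its current model.

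**A linear representation.** Let $Z_j=e^{\beta S_j}\ge1$ and $Y_j=Z_j\nabla S_j$. With $u=\langle x,\theta\rangle$, these are the averages of $e^{\beta\sigma(u)}$ and $\sigma'(u)e^{\beta\sigma(u)}x$ over the patches $x$ of slide $j$.

The sigmoid is holomorphic on $|u|<\pi$. By Cauchy's estimate, the $k$-th Taylor coefficients of both scalar functions are at most $e^{C(1+\beta)}2^{-k}$. Define

$$\Phi(\theta)=\big(2^{-(k+1)/2}\theta^{\otimes k}\big)_{k\ge0},\qquad\text{so that }\|\Phi(\theta)\|\le1 .$$

Then $(Z_j,Y_j)=A_j\Phi(\theta)$ for an operator with Hilbert–Schmidt norm $\|A_j\|_{\rm HS}\le e^{C(1+\beta)}$.

A pass gives an observation $o_j=(\widetilde Z_j,\widetilde Y_j)$ with $\widetilde Z_j/Z_j\in[e^{-\tau},e^\tau]$ and

$$\|o_j-A_j\Phi(\theta)\|\le10\tau\widetilde Z_j\le\alpha\widetilde Z_j/4 .$$

**The algorithm.** Start from $\widehat A_j=0$ and write $(\widehat Z_j,\widehat Y_j)=\widehat A_j\Phi(\theta)$.

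- Predict $\nabla S_j$ by $\widehat g_j$, the projection of $\widehat Y_j/\max\{\widehat Z_j,\frac12\}$ onto $B_{1/4}$.
- Predict $p_j$ by $\widehat p_j$, the minimum of $\widetilde p_j(\theta')+\frac14\|\theta-\theta'\|$ over earlier queries $\theta'$, clipped to $[\frac14,\frac34]$. Here $\widetilde p_j$ is the observed maximum, and an empty minimum is $+\infty$.

These predictions are continuous in $\theta$. By Brouwer's theorem, $\theta+\frac1n\sum_j\ell'_{y_j}(\widehat p_j)\widehat g_j$ has a zero in $\mathbb B$. Query it.

For every slide whose residual $r_j=o_j-\widehat A_j\Phi(\theta)$ has norm greater than $\alpha\widetilde Z_j$, add $r_j\Phi(\theta)^\top$ to $\widehat A_j$. Call the pass *quiet* if at most $\alpha n$ slides are updated. Stop and output $\theta$ at the first quiet pass within distance $41\alpha$ of an earlier query.

**Correctness.** For a slide that is not updated, $\widehat Z_j$ and $\widehat Y_j$ have error at most $2\alpha Z_j$. This gives $\|\widehat g_j-\nabla S_j\|\le3\alpha$. For any other slide the error is at most $\frac12$. At a quiet pass, therefore,

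$$\frac1n\sum_j\|\widehat g_j-\nabla S_j\|\le4\alpha.\tag{8}$$

Since $p_j$ is $\frac14$-Lipschitz, $|\widehat p_j-p_j|\le\tau+41\alpha/2$ at the output. There,

$$\|G\|\le16\alpha+4(\tau+41\alpha/2)\le\varepsilon .$$

**Number of passes.** Each update decreases $\|\widehat A_j-A_j\|_{\rm HS}^2$ by at least

$$\|r_j\|^2-2\|r_j\|\,\|o_j-A_j\Phi(\theta)\|\ge\tfrac12\|r_j\|^2\ge\alpha^2/8 .$$

So at most $e^{C(1+\beta)}/\alpha^3$ passes are not quiet.

The quiet queries before termination are $41\alpha$-separated. By (8), each lies within $16\alpha$ of

$$\mathcal K=\Big\{\frac1n\sum_ja_j\nabla S_j(\theta):\ |a_j|\le4,\ \theta\in\mathbb B\Big\}.$$

Their number $J$ is thus the size of some $9\alpha$-separated subset of $\mathcal K$.

Every softmax weight is at most $e^\beta/N$. For a standard Gaussian vector $\mathsf g$ and $k=1+\beta$, Jensen's inequality gives

$$\mathbb E\sup_{v\in\mathcal K}\langle\mathsf g,v\rangle\le\max_j\,\mathbb E\Big(\frac{e^\beta}N\sum_i|\langle\mathsf g,x_{ji}\rangle|^k\Big)^{1/k}\le C\sqrt{1+\beta}.$$

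Sudakov's inequality [17] bounds the left side from below by $c\alpha\sqrt{\log J}$. Hence $\log J\le C(1+\beta)/\alpha^2$. Adding the two counts proves the theorem. ∎
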